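# Near-Optimal Comparison of Physical Database Designs under Pairwise Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing two physical designs on a large workload takes many optimizer calls. Sampling reduces their number, but it can be trusted only if something is known about the costs that were not sampled. Cost intervals, distances between queries, and monotonicity in selectivities or indexes are all linear inequalities on at most two costs. We give one procedure that, for every valid system of such inequalities with a bounded solution set, estimates the cost difference of two designs to within $\delta$ using nearly the least possible number of calls.

The benchmark is the best adaptive randomized procedure tailored to the system, in the worst case over the costs that the system allows. At fixed confidence, our expected number of calls exceeds it by a factor of $O(\log^3 N\cdot\log(2+W_0/\delta))$. Here $N$ is the number of query–configuration pairs and $W_0$ is the initial range of the difference. The procedure runs in expected polynomial time and uses no normal approximation. The same ratio holds against procedures that only select the better design, provided that zero lies a constant fraction of the range away from both ends. We also give a formula for the optimal number of calls, accurate up to logarithmic factors, and show that it fails for inequalities on three costs.

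## 1 Introduction

A physical design tool judges a configuration by asking the query optimizer what each query of a workload would cost under it [1]. For large workloads, these calls make up much of the tuning time. König and Nabar [2] therefore posed the *configuration selection problem*: choose the best configuration, up to a tolerance $\delta$ and with probability $\alpha$, using a minimal number of calls. Their comparison primitive combines paired sampling (*Delta Sampling*) with progressive stratification.

Their work leaves two questions. One is how to obtain a guarantee that does not rest on the Central Limit Theorem. The other is what the minimal number of calls actually is. The questions are linked. If nothing is known about the costs, a single unsampled query may decide the comparison. The minimal number of calls is thus a function of what is known beforehand.

The knowledge proposed in this area includes the following:

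- *Intervals:* $low\le Cost(q,C)\le high$ [2].
- *Monotonicity in the design:* $Cost(q,C')\le Cost(q,C)$ for a SELECT query and $C\subseteq C'$ [2].
- *Monotonicity within a template:* $Cost(q,C)\le Cost(q',C)$ if $q'$ has the larger selectivities [2, 3].
- *Distances:* $|Cost(q,C)-Cost(q',C)|\le d(q,q')$ [4].
- *Bounded growth:* $Cost(q',C)\le\rho(q,q')\cdot Cost(q,C)$ [3].

Each of these is a linear inequality on at most two costs. We call such inequalities *pairwise constraints*. They can be mixed in any pattern, and the best use of a call depends on the pattern and on earlier answers. We show that a single procedure is nevertheless close to optimal for all of them.

### 1.1 Our Contributions

Throughout, we assume that the given constraints are valid and bound every cost.

- We construct an unbiased estimator of the cost difference that makes $O(\log N)$ calls and always lies between the smallest and largest differences that the pairwise constraints allow (Section 4).
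- We build from it a comparison procedure with a finite-sample guarantee (Section 5).
- We prove that, for every pairwise system, its expected number of calls is within logarithmic factors of the worst-case optimum for estimation on that system. For selection there is a further factor $\kappa^{-2}$, where $\kappa$ measures how centrally zero lies in the initial range (Section 6).
- We determine the optimum for estimation, up to logarithmic factors, from a quantity that involves no probability (Section 6.5).
- We exhibit systems on which our procedure makes $O(\log N)$ calls, whereas sampling of per-query differences and up-front compression need $\Omega(N)$. We also show that the formula fails for constraints on three costs (Section 7).

Section 2 reviews earlier work, and Section 3 states the problem. The results are theoretical, and we have not tried to optimize the constants.

## 2 Related Work

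The primitive of [2] uses cost intervals to bound the variance and skew of the cost distribution, and so to justify a normal approximation. Saad, Blanchard and Verzelen [5] give finite-sample guarantees for paired sampling with bounded values. Their bounds adapt to the variances of the differences, but they do not use relations between different queries. Workload compression [4, 6, 7] selects representative queries before tuning, without a bound relative to the fewest calls possible. Olston and Widom [8] choose which intervals to resolve when an aggregate must be bounded with certainty.

Our problem is also one of numerical integration on a finite set. Randomized rates are classical for particular classes, such as smooth functions on a cube [9] and monotone functions on a line [10]. Heinrich [11] shows that adaptivity can help polynomially in computing a mean, even on a symmetric convex class, so our lower bounds must cover adaptive procedures.

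The closest results concern Lipschitz functions with nonnegative weights. Das and Kempe [12] find nearly optimal rules for a *single* sample in metric spaces of bounded doubling dimension. Creutzig, Dereich, Müller-Gronbach and Ritter [13] bound the randomized error from above by quantization numbers and from below by their successive differences. We allow any number of calls, one-sided and multiplicative constraints, and weights of both signs. The last point matters because a comparison is a difference of two sums. We know of no earlier near-optimality result in this generality.

Several of our ingredients are known:

- Sampling with unequal probabilities goes back to Hansen and Hurwitz [14].
- The path-like structure of dependencies among two-variable inequalities underlies Shostak's work [15].
- Binary search along a random path is used in monotonicity testing [16].
- Sampling and re-solving a linear program is in the spirit of Clarkson [17], and our analysis uses an $\varepsilon$-net argument [18].
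- Lower bounds from perturbations with disjoint supports are due to Bakhvalov [9].
- To find such perturbations, we combine closure under medians [19] with Shapley's averaging of marginal contributions [20]. The use of random subsets of all sizes resembles Bourgain's embedding [21].

## 3 Problem Statement

### 3.1 Notation

An *entry* is a pair $x=(q,C)$ of a query and a configuration. Let $X$ be the set of entries, and let $N=|X|\ge2$. The unknown costs form a vector $f\in\mathbb R^X$, and one optimizer call reveals one coordinate $f(x)$.

We are given finitely many constraints
$$s_e(f):=b_e-\langle a_e,f\rangle\ge0,$$
where each $a_e$ has one or two nonzero coordinates, of any signs. We call $s_e(f)$ the *slack* of constraint $e$. The solution set $F$ is assumed to be bounded and to contain the true cost vector.

The *target* is an affine function $S(f)=\langle\mu,f\rangle+\mu_0$. For a comparison on a workload $\mathcal{WL}$ it is
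$$S(f)=Cost(\mathcal{WL},C_1)-Cost(\mathcal{WL},C_2)+\mu_0,$$
where $\mu_0$ is zero or a known charge for changing the design. Entries of other configurations, such as a base configuration, have weight zero. Our results hold for every $\mu$.

For $Z\subseteq X$ and $f\in F$, the *width* $W(Z,f)$ is the length of the interval
$$\{S(g): g\in F,\ g=f\text{ on }Z\}.$$
It is the uncertainty that remains after calling the entries in $Z$. Let $[L_0,U_0]$ be the range of $S$ on $F$, and assume $W_0:=U_0-L_0>0$. For a tolerance $\delta>0$, put
$$\Lambda=\max\{1,\lceil\log_2(W_0/\delta)\rceil\},\qquad \kappa=\frac{\min\{U_0,-L_0\}}{W_0},\qquad H_d=\sum_{j=1}^d\frac1j,\qquad H=H_N.$$
The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.2 The Comparison Problem

**Problem Formulation:** *Given the constraints, $S$, $\delta$ and $\alpha$, output a number that, for every $f\in F$, is within $\delta$ of $S(f)$ with probability at least $\alpha$. Use as few calls as possible.*

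Let $n_{est}$ be the least $n\ge1$ such that some procedure making at most $n$ calls achieves this for $\alpha=2/3$. The procedure may be adaptive and randomized, may be designed for the particular $F$, $S$ and $\delta$, and may use unlimited computation.

In the *selection* version, the output is $C_1$ or $C_2$. Choosing $C_1$ is wrong if $S(f)>\delta$, and choosing $C_2$ is wrong if $S(f)<-\delta$. Define $n_{sel}$ for this version in the same way. An estimate within $\delta$ yields a correct selection: choose $C_1$ exactly when the estimate is negative.

## 4 Slack Sampling

Ordinary sampling draws a query. We draw a *constraint*, with probability proportional to a weighted slack. Although the slacks are unknown, this turns out to take very few calls. In this section $F$ is any bounded pairwise system containing $f$, the range of $S$ on it is $[L,U]$, and $W=U-L>0$.

### 4.1 The estimator

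Linear programming duality gives nonnegative multipliers $y^+$ and $y^-$ such that, for all $g\in\mathbb R^X$,
$$U-S(g)=\sum_e y_e^+s_e(g),\qquad S(g)-L=\sum_e y_e^-s_e(g).\tag{1}$$
Put $y=y^++y^-$. Adding the two identities gives
$$\sum_e y_es_e(g)=W\quad\text{for all }g.\tag{2}$$
Hence $\pi_e:=y_es_e(f)/W$ is a probability distribution on the constraints. A *slack sample* draws $e$ from $\pi$, calls the entries that occur in $e$, and returns
$$Y=L+W\,y_e^-/y_e.$$

**Theorem 1.** *A slack sample satisfies $L\le Y\le U$ and $\mathbb E\,Y=S(f)$. It can be drawn with at most $2\lceil\log_2(N+1)\rceil+4$ optimizer calls.*

The first statement follows from $0\le y_e^-\le y_e$ and equation 1. We now prove the second.

### 4.2 Drawing a constraint

By equation 2, $y$ lies in the cone $P=\{z\ge0:\sum_e z_ea_e=0\}$. Call a nonzero $z\in P$ a *circuit* if its support is minimal under inclusion. We write $y$ as a sum of circuits by repeatedly finding a circuit within the current support and subtracting its largest possible multiple. Each step shrinks the support.

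For a circuit $z$, the quantity $w(z)=\sum_e z_es_e(f)=\sum_e z_eb_e$ is nonnegative and is known without any calls. These quantities sum to $W$. We choose a circuit of the decomposition with probability $w(z)/W$. It remains to choose $e$ with probability $z_es_e(f)/w(z)$.

**Structure of a circuit:** Let $E$ be the support of $z$, and let $V$ be the set of entries occurring in its constraints. The linear dependencies among the vectors $a_e$, $e\in E$, form a space of dimension one. Otherwise, adding a suitable multiple of a second dependency to $z$ would give a nonzero element of $P$ with smaller support. Thus $|E|\le|V|+1$.

Every entry of $V$ occurs in at least two constraints of $E$, since its coefficients cancel. There are at most $2|E|\le2|V|+2$ occurrences in all. So at most two entries occur more than twice, and we call those entries first.

Every other entry *links* exactly two constraints, and each constraint has at most two links. The links therefore arrange $E$ into disjoint paths and cycles. List these one after another, each in its natural order. Any prefix of the list cuts at most two links.

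**Binary search:** Consider the sum of $z_es_e(f)$ over a prefix. A linking entry whose two constraints both lie in the prefix cancels from this sum. So the sum can be evaluated with at most two further calls, one for each cut link.

The prefix sums are nondecreasing and end at $w(z)$. Draw $r$ uniformly from $(0,w(z)]$, and find by binary search the first prefix whose sum is at least $r$. Its last constraint has the required distribution. The search evaluates at most $\lceil\log_2(N+1)\rceil$ prefixes, and the entries of the chosen constraint take at most two more calls. This proves Theorem 1. ∎

If each constraint involves only the two entries of a single query, each circuit belongs to one query. The scheme then picks a query in proportion to the range of its cost difference, much like a weighted form of Delta Sampling. Longer circuits exploit cancellation between different queries.

## 5 Progressive Tightening

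By Theorem 1, about $(W/\delta)^2$ slack samples estimate $S(f)$ to within $\delta$. The samples also reveal costs, and these may reduce $W$. Algorithm 1 first spends samples on reducing $W$, doubling its batch size whenever progress is slow. It stops when a batch of the current size would suffice for estimation.

```
// Input:  pairwise constraints, target S, tolerance δ, probability α
// Output: an estimate of S(f)
m := 1
Compute L, U, W and the multipliers of Section 4.1.
while W > δ·sqrt(m) do
    Draw m independent slack samples.
    Add every observed cost to the system as two one-entry constraints.
    W_old := W.  Recompute L, U, W and the multipliers.
    if W > W_old/2 then m := 2m
end while
if W = 0 then return L
r := ceil( W²/(2δ²) · ln(2/(1−α)) )
return the mean of r new independent slack samples
```

**Algorithm 1:** Comparison by slack sampling

**Theorem 2.** *Let $F$ be any bounded pairwise system, $S$ any affine target, $\delta>0$ and $2/3\le\alpha<1$. For every $f\in F$:*

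*(a) Algorithm 1 returns a value within $\delta$ of $S(f)$ with probability at least $\alpha$.*

*(b) Its expected number of calls is*
$$O\Big(n_{est}\cdot\log^3N\cdot\big(\Lambda+\log\tfrac1{1-\alpha}\big)\Big).$$

*(c) If $\kappa>0$, the same bound holds with $n_{sel}/\kappa^2$ in place of $n_{est}$.*

**Validity:** Each round at least halves $W$ or doubles $m$, so the loop ends. The current system is always pairwise and contains $f$. Conditional on the loop, the final samples are independent, have mean $S(f)$, and lie in an interval of length $W$. By Hoeffding's inequality [22], their mean errs by $\delta$ or more with probability at most $2\exp(-2r\delta^2/W^2)\le1-\alpha$. This proves (a). Parts (b) and (c) are proved in Section 6.

**Overhead:** A round needs two linear programs and one circuit decomposition. Since $n_{est}\le N$, the analysis in Section 6.4 bounds the expected numbers of rounds and samples by a polynomial. For rational data and exact random draws, the expected running time is therefore polynomial in the length of the input and of the optimizer's answers, and in $\log\frac1{1-\alpha}$.

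**More than two configurations:** For $k$ configurations, estimate each difference from $C_1$ with tolerance $\delta/2$ and failure probability $(1-\alpha)/(k-1)$, and assign $C_1$ the estimate zero. With probability at least $\alpha$, the configuration with the smallest estimate is within $\delta$ of the best. We do not claim that this dependence on $k$ is optimal.

## 6 Near-Optimality of the Procedure

The plan is to show that slow progress has a cause that affects every procedure. If a batch fails to halve the width, then $F$ very likely contains many independent perturbations, each of which changes $S$ appreciably. No procedure can examine enough of them with few calls.

### 6.1 Cubes force calls

A *cube* in $F$ consists of a point $b$ and vectors $\varphi_1,\dots,\varphi_t$, called *blocks*, such that:

- the blocks have pairwise disjoint supports, and
- $b+\sum_{i\in I}\varphi_i\in F$ for every $I\subseteq\{1,\dots,t\}$.

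The *mass* of a block is $\langle\mu,\varphi_i\rangle$. A *$(t,a)$-cube* has $t$ blocks, each of mass $a>0$.

A cube remains a cube if we drop or merge blocks, or reverse one by replacing $(b,\varphi_i)$ with $(b+\varphi_i,-\varphi_i)$. By convexity, we may also scale a block by a factor in $[0,1]$.

**Lemma 3.** *Suppose that $F$ contains a $(100n,a)$-cube. If $n=n_{est}$, then $a\le2\delta/\sqrt n$. If $n=n_{sel}$ and $\kappa>0$, then $a\le2\delta/(\kappa\sqrt n)$.*

*Proof.* Choose a vertex of the cube by independent uniform signs $\sigma_i$, including block $i$ when $\sigma_i=1$. Fix the procedure's coins. A call depends on at most one sign, which we reveal to the procedure. After the last call, at least $99n$ signs are unread, and they are still independent and uniform. Their sum $Q$ takes no value with probability above $1/\sqrt{99n}$.

For estimation, suppose $a>2\delta/\sqrt n$. The possible values of $S$ are spaced $a$ apart, so at most $2\delta/a+1\le2\sqrt n$ of them are within $\delta$ of the output. The success probability is at most $2/\sqrt{99}<2/3$, a contradiction.

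For selection, let $c$ be the value of $S$ at the center of the cube. Since $|c|\le(1-\kappa)W_0$, some $f_0\in F$ has $S(f_0)=-\kappa c/(1-\kappa)$. Replace the cube by its image under $g\mapsto\kappa g+(1-\kappa)f_0$. On the new cube, $S=\frac{\kappa a}{2}\sum_i\sigma_i$.

Put $D=2\delta/(\kappa a)$ and suppose $D<\sqrt n$. Let $R$ be the sum of the signs that were read. It is the value of a martingale after at most $n$ unit steps, so $\mathbb E|R|\le\sqrt n$. The output is wrong whenever $Q$ points against it and $|Q|>|R|+D$. Since $Q$ is symmetric and its values are spaced two apart, the error probability is at least
$$\frac12-\frac{\mathbb E|R|+D+1}{2\sqrt{99n}}\ge\frac12-\frac{3}{2\sqrt{99}}>\frac13.$$
This is again a contradiction. ∎

### 6.2 Decomposing a change into cubes

In Sections 6.2 and 6.3, $F$ is any bounded pairwise system and $f\in F$ is fixed.

**Medians:** The coordinatewise median of three points of $F$ lies in $F$. To check a constraint, change the signs of its coordinates so that its coefficients are nonnegative. This operation commutes with medians. In each of the at most two coordinates, at least two of the three points are at or above the median. So one point is at or above it in both, and the median satisfies the constraint because that point does.

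**Forced sets:** For an entry $x$ and a value $v\ne f(x)$ that it can take in $F$, define
$$A(x,v)=\{x'\in X:\ \text{every }h\in F\text{ with }h(x)=v\text{ has }h(x')\ne f(x')\}.$$
These are the entries that must move if $x$ moves to $v$. The set contains $x$.

If $v'$ lies strictly between $f(x)$ and $v$, then $A(x,v')\subseteq A(x,v)$. Indeed, a point $h$ witnessing $x'\notin A(x,v)$ can be mixed with $f$ to witness $x'\notin A(x,v')$. Each entry and direction thus gives a chain of nonempty sets, and so there are *at most $2N^2$ forced sets*.

The next lemma writes any feasible change exactly as a multiple of an average of cubes. Exactness is needed because $\mu$ has both signs.

**Lemma 4.** *Let $g\in F$ differ from $f$ on a set $D$ of $d\ge1$ entries. There is a random cube in $F$, with blocks $\varphi_x$ indexed by a random set $J\subseteq D$, such that*
$$g-f=H_d\cdot\mathbb E\sum_{x\in J}\varphi_x.\tag{3}$$
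*Moreover, each $\varphi_x$ is the difference of two points of $F$ that agree with $f$ outside $A(x,g(x))$.*

*Proof.* Translate and change signs of coordinates so that $f=0$ and $g\ge0$. The system remains pairwise. Let $K=\{h\in F:0\le h\le g\}$. On $K$, the coordinatewise minimum of two points is their median with $0$, and the maximum is their median with $g$. So $K$ is closed under both operations.

Fix $x\in D$. For each $x'\notin A(x,g(x))$, some $h\in F$ has $h(x)=g(x)$ and $h(x')=0$. The median of $0$, $g$ and $h$ has the same two properties and lies in $K$. Let $T_x$ be the minimum of $g$ and all these medians. Then
$$T_x\in K,\qquad T_x(x)=g(x),\qquad T_x=0\text{ outside }A(x,g(x)).$$

For $J\subseteq D$, put $M_J=\max_{x\in J}T_x$, with $M_\emptyset=0$. These points lie in $K$, and $M_D=g$. For a fixed nonempty $J$, define
$$\varphi_x=M_J-M_{J\setminus\{x\}}\qquad(x\in J).$$
The vector $\varphi_x$ is nonzero only where $T_x$ strictly exceeds all the other $T_{x'}$ with $x'\in J$. So the supports are disjoint. For nonempty $I\subseteq J$, it follows that
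$$M_J-\sum_{x\in I}\varphi_x=\min_{x\in I}M_{J\setminus\{x\}}\in K.$$
Thus the $\varphi_x$ form a cube with base $M_J-\sum_{x\in J}\varphi_x$. Also,
$$\varphi_x=T_x-\min\{T_x,M_{J\setminus\{x\}}\}.$$
Both terms lie in $K$ and vanish outside $A(x,g(x))$, which proves the last claim of the lemma.

Now choose $j\in\{1,\dots,d\}$ with probability $1/(jH_d)$, and let $J$ be a uniform $j$-element subset of $D$. Write $\bar M_j$ for the mean of $M_J$ over such subsets. Deleting a uniform element from $J$ leaves a uniform subset of size $j-1$. Hence
$$\mathbb E\sum_{x\in J}\varphi_x=\sum_{j=1}^d\frac1{jH_d}\cdot j\,(\bar M_j-\bar M_{j-1})=\frac{\bar M_d-\bar M_0}{H_d}=\frac g{H_d}.\qquad∎$$

### 6.3 The effect of one batch

Use the notation of Section 4. For $A\subseteq X$, let $\pi(A)$ be the probability that the sampled constraint contains an entry of $A$. The first lemma says that a set which is rarely sampled cannot, on its own, change the target by much.

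**Lemma 5.** *If $h,h'\in F$ both agree with $f$ outside $A$, then $|S(h)-S(h')|\le W\pi(A)$.*

*Proof.* Let $E_A$ be the set of constraints containing an entry of $A$. All other constraints have the same slack at $h$ as at $f$. By equation 2,
$$\sum_{e\in E_A}y_es_e(h)=\sum_{e\in E_A}y_es_e(f)=W\pi(A).$$
Therefore $\sum_{e\in E_A}y_e^-s_e(h)$ lies in $[0,W\pi(A)]$, and the same holds for $h'$. By equation 1, $S(h)-S(h')$ is the difference of these two sums. ∎

**Lemma 6.** *Let $t\ge1$ be an integer and $\eta=1/(8tH)$. Draw $m$ constraints independently from $\pi$, and let $Z$ be the set of their entries. If $F$ contains no $(t,\eta W)$-cube, then*
$$Pr\big(W(Z,f)>W/2\big)\le2N^2e^{-\eta m}.$$

*Proof.* Except with probability at most $2N^2e^{-\eta m}$, the set $Z$ meets every forced set $A$ with $\pi(A)>\eta$. Assume that it does, and suppose $W(Z,f)>W/2$. Then some $g\in F$ agrees with $f$ on $Z$ and has $|S(g)-S(f)|>W/4$.

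For every $x$ with $g(x)\ne f(x)$, the point $g$ itself shows that $A(x,g(x))$ is disjoint from $Z$. Hence $\pi(A(x,g(x)))\le\eta$. By Lemma 5, every block produced by Lemma 4 has absolute mass at most $\eta W$. By equation 3, some outcome of the random cube satisfies
$$\sum_{x\in J}|\langle\mu,\varphi_x\rangle|>\frac W{4H}=2t\eta W.$$

Reverse the blocks of negative mass. Then merge blocks greedily, closing a group as soon as its mass reaches $\eta W$. Each group has mass below $2\eta W$, so at least $t$ groups are completed. Scaling them down gives a $(t,\eta W)$-cube, a contradiction. ∎

### 6.4 Counting the calls

*Proof of Theorem 2(b) and (c).* For (b), put $n=n_{est}$ and $\lambda=1$. For (c), put $n=n_{sel}$ and $\lambda=\kappa$. Let $t=100n$ and $\eta=1/(800nH)$.

Every system maintained by the algorithm is pairwise, contains $f$, and is contained in the original $F$. By Lemma 3, it has no $(t,\eta W)$-cube as long as its width satisfies
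$$W>1600\,H\sqrt n\,\delta/\lambda.\tag{4}$$

Let $m^*$ be the least power of two that is at least $(1600H/\lambda)^2n$. Call a round *successful* if it at least halves the width. A round with batch size $m=2^im^*$, $i\ge0$, is run only if $W>\delta\sqrt m$, which implies inequality 4. By Lemma 6, conditional on the past, it fails with probability at most
$$2N^2e^{-\eta m}\le2N^2\exp(-3200\cdot2^iH).$$

A successful round must reveal a new entry, so at most $N+1$ rounds use any one batch size. Since $H\ge\max\{1,\ln N\}$, the probability that the batch size ever doubles from $2^im^*$ is at most
$$2N^2(N+1)\exp(-3200\cdot2^iH)\le4^{-(i+1)}.$$
The final batch size $\hat m$ therefore satisfies
$$\mathbb E\,\hat m\le m^*\Big(1+\sum_{i\ge0}2^{i+1}4^{-(i+1)}\Big)=2m^*=O(n\lambda^{-2}\log^2N).$$

It remains to count samples.

- Every round starts with $W>\delta$, so there are at most $\Lambda$ successful rounds. They use at most $\Lambda\hat m$ samples.
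- The failed rounds have batch sizes $1,2,\dots,\hat m/2$. They use fewer than $\hat m$ samples.
- At the end $W^2\le\hat m\delta^2$, so the last step uses at most $1+\frac{\hat m}2\ln\frac2{1-\alpha}$ samples.

Each sample takes $O(\log N)$ calls by Theorem 1. Taking expectations completes the proof. ∎

### 6.5 A formula for the optimum

Define
$$W_m=\max_{f\in F}\ \min_{|Z|\le m}W(Z,f),\qquad \Phi=\min_{m\ge0}\big\{1+m+(W_m/\delta)^2\big\}.$$
Thus $W_m$ is the width that someone who already knows the costs can always certify by disclosing $m$ of them. For $m=0$ this agrees with our earlier notation.

**Theorem 7.** *For every bounded pairwise system, every affine target and every $\delta>0$,*
$$n_{est}=O(\Phi\log N)\qquad\text{and}\qquad\Phi=O(n_{est}\,\Lambda\log^2N).$$

*Proof.* For the first bound, fix $m$. For each $Z$, the function $W(Z,\cdot)$ is concave and continuous on $F$. Indeed, it is the maximum minus the minimum of a linear program whose right-hand side is affine in $f$. By the minimax theorem, some distribution on sets of size at most $m$ has $\mathbb E\,W(Z,f)\le W_m$ for all $f\in F$.

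Call the entries of a set drawn from this distribution. With probability at least $5/6$, the remaining width is at most $6W_m$. In that case $O(1+(W_m/\delta)^2)$ slack samples give error at most $\delta$ with probability at least $5/6$. Theorem 1 now gives the first bound.

For the second bound, fix $f$ and put $n=n_{est}$ and $m_1=\lceil800nH\ln(4N^2)\rceil$. While inequality 4 holds with $\lambda=1$, Lemmas 3 and 6 show that disclosing the entries of some $m_1$ constraints at least halves the width. This can happen at most $\Lambda$ times. So $W_m\le1600H\sqrt n\,\delta$ for $m=2m_1\Lambda$, and substituting into $\Phi$ gives the claim. ∎

For example, let $d$ be a metric on $X$ and let $S(f)=\sum_xf(x)$. Take the constraints $|f(x)-f(x')|\le d(x,x')$ and $|f(x)|\le\operatorname{diam}(X)$. For $m\ge1$,
$$W_m=2\min_{1\le|Z|\le m}\sum_xd(x,Z).\tag{5}$$
The upper bound is immediate, and it is attained at $f=0$ by the vectors $\pm d(\cdot,Z)$. So on every finite metric space, the $m$-median costs determine the optimal number of samples up to logarithmic factors.

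## 7 Examples and Limits

### 7.1 Comparison to Delta Sampling and Workload Compression

Let $N$ be even, and put $x_{2i-1}=(q_i,C_2)$ and $x_{2i}=(q_i,C_1)$. Suppose that the costs are known to interleave:
$$0\le f(x_1)\le f(x_2)\le\dots\le f(x_N)\le1.$$
Take $\mu_0=-1/2$ and $\delta=1/4$. The range of $S$ is $[-1/2,1/2]$, so $\kappa=1/2$ and $\Phi\le17$. The batch size of Algorithm 1 never exceeds 16, so for fixed $\alpha$ it makes $O(\log N)$ calls.

For $0\le p\le N$, let $f_p(x_i)$ be 1 if $i>p$ and 0 otherwise. Then $S(f_p)$ is $1/2$ for odd $p$ and $-1/2$ for even $p$.

Consider first a procedure that sees only per-query differences, as the Delta Sampling estimator does. These are all zero for even $p$, and exactly one is nonzero for odd $p$. However it stratifies, the procedure needs $\Omega(N)$ calls to tell the two cases apart with probability $2/3$.

Next, fix the coins of an arbitrary procedure. Its possible transcripts split $\{0,\dots,N\}$ into some number $K$ of intervals. For uniform $p$, it is correct with probability at most $\frac12+\frac K{2(N+1)}$. Success probability $2/3$ thus requires $K\ge(N+1)/3$ for some choice of coins.

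If the $n$ calls are chosen in advance, as in workload compression, then $K\le n+1$ and so $n=\Omega(N)$. In general $K\le2^n$, so $n_{est}=\Omega(\log N)$. The factor $\log N$ in the first bound of Theorem 7 is therefore necessary.

### 7.2 The other logarithmic factor

We use the standard fact [23] that, for every large even order, there are 3-regular graphs whose spectral gap and edge expansion are bounded below by an absolute positive constant.

Take the shortest-path metric of such a graph in the example of Section 6.5, with $\delta=N$. Adjacent values differ by at most 1, so the spectral gap bounds the variance of $f$ at a uniform vertex by a constant. Uniform sampling then gives $n_{est}=O(1)$.

On the other hand, most vertices are at distance $\Omega(\log N)$ from any set of at most $\sqrt N$ vertices. By equation 5, $\Phi=\Omega(\log^2N)$. The diameter is $O(\log N)$, so $\Lambda=O(\log\log N)$. Hence the exponent 2 in the second bound of Theorem 7 cannot be lowered.

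### 7.3 Constraints on three entries

**Proposition 8.** *For infinitely many $N$, there is a bounded system with at most three entries per constraint for which $\Phi\le10$ and $n_{est}=\Omega(N)$.*

*Proof.* Take a 3-regular expander with $\nu$ vertices, where $\nu$ is divisible by 4. Color half of its edges red and half blue. For each edge $\epsilon=\{u,v\}$, introduce entries $(u,\epsilon)$ and $(v,\epsilon)$, and call the sum of their values the *excess* of $\epsilon$. Impose three kinds of constraints:

- Every excess is nonnegative.
- The three entries at each vertex sum to $1/\nu$.
- All entries lie in $[-B,B]$, for a large $B$ chosen below.

The total excess is then 1. Let $S$ be the total red excess and let $\delta=1/3$. Then $W_0\le1$, so $\Phi\le10$.

An edge of zero excess carries an ordinary flow. By connectivity, for each edge $\epsilon$ there is a solution $f_\epsilon$ whose whole excess lies on $\epsilon$. Choose $\epsilon$ uniformly. Add to $f_\epsilon$ a circulation chosen uniformly from the ball of radius $R$ in the space of circulations, and take $B$ large enough to allow all these vectors. An accurate estimate identifies the color of $\epsilon$.

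Fix a procedure's coins, and let each call reveal both entries of its edge. We may assume that it makes exactly $n$ calls, where $n$ is a small constant times $N$. By expansion, deleting a sequence $Q$ of at most $n$ edges leaves a component with more than half of the vertices and all but $O(n)$ edges. Call the edges of this component *hidden* for $Q$. An edge hidden for $Q$ is also hidden for every prefix of $Q$.

The excess can be moved between any two hidden edges along a path that avoids $Q$. This leaves the values on $Q$ unchanged and translates the added circulation by a fixed vector. As $R\to\infty$, the distribution of the values on $Q$ is therefore the same for all hidden $\epsilon$, up to total variation $o(1)$.

Let $P(Q,o)$ be the probability, for a hidden $\epsilon$, that the procedure first calls $Q$ and then takes action $o$. An action is either another call or the announcement of a color. This event depends only on the values on $Q$, so $P(Q,o)$ is well defined up to $o(1)$. For a further edge $\epsilon'$,
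$$\sum_oP\big((Q,\epsilon'),o\big)=P(Q,\epsilon')+o(1).$$
By induction, the numbers $P(Q,o)$ over all sequences of length $n$ and both colors sum to $1+o(1)$.

For each such $(Q,o)$, a fraction $\frac12-O(n/N)$ of all edges are hidden and do not have the announced color. The error probability is thus at least $\frac12-O(n/N)-o(1)$, uniformly over procedures. This exceeds $1/3$ when $n/N$ is a small enough constant and $R$ is large. ∎

## 8 Conclusion and Outlook

For prior knowledge given by pairwise linear constraints, we have determined up to logarithmic factors how many optimizer calls are needed to estimate the cost difference of two designs. One procedure attains this number for every such system, and its guarantee holds at every sample size. The argument uses nothing specific to databases, so it applies to any weighted sum whose terms obey pairwise constraints.

The result has three limits. First, the benchmark is a worst case over the costs that the constraints allow, so variance-adaptive methods may be faster on a particular benign workload. Second, the guarantee for selection weakens when zero is close to an end of the initial range. Third, we have not determined the best way to share calls among many configurations. It is also open whether the factor $\Lambda$ is needed in Theorem 7.

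## References

[1] S. Chaudhuri and V. Narasayya. AutoAdmin "What-if" Index Analysis Utility. *SIGMOD*, 1998.

[2] A. C. König and S. U. Nabar. Scalable Exploration of Physical Database Design. *ICDE*, 2006.

[3] A. Dutt, V. Narasayya and S. Chaudhuri. Leveraging Re-costing for Online Optimization of Parameterized Queries with Guarantees. *SIGMOD*, 2017.

[4] S. Chaudhuri, A. Gupta and V. Narasayya. Compressing SQL Workloads. *SIGMOD*, 2002.

[5] E. M. Saad, G. Blanchard and N. Verzelen. Covariance Adaptive Best Arm Identification. arXiv:2306.02630, 2023.

[6] S. Deep et al. Comprehensive and Efficient Workload Compression. arXiv:2011.05549, 2020.

[7] T. Siddiqui et al. ISUM: Efficiently Compressing Large and Complex Workloads for Scalable Index Tuning. *SIGMOD*, 2022.

[8] C. Olston and J. Widom. Offering a Precision-Performance Tradeoff for Aggregation Queries over Replicated Data. *VLDB*, 2000.

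[9] N. S. Bakhvalov. On the Approximate Calculation of Multiple Integrals. 1959. English translation in *J. Complexity* 31, 2015.

[10] E. Novak. Quadrature Formulas for Monotone Functions. *Proc. AMS* 115, 1992.

[11] S. Heinrich. Randomized Complexity of Mean Computation and the Adaption Problem. arXiv:2401.14100, 2024.

[12] A. Das and D. Kempe. Estimating the Average of a Lipschitz-Continuous Function from One Sample. arXiv:1101.3804, 2011.

[13] J. Creutzig, S. Dereich, T. Müller-Gronbach and K. Ritter. Infinite-Dimensional Quadrature and Approximation of Distributions. *Found. Comput. Math.* 9, 2009.

[14] M. H. Hansen and W. N. Hurwitz. On the Theory of Sampling from Finite Populations. *Ann. Math. Statist.* 14, 1943.

[15] R. Shostak. Deciding Linear Inequalities by Computing Loop Residues. *J. ACM* 28, 1981.

[16] D. Chakrabarty and C. Seshadhri. Adaptive Boolean Monotonicity Testing in Total Influence Time. *ITCS*, 2019.

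[17] K. L. Clarkson. Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *J. ACM* 42, 1995.

[18] D. Haussler and E. Welzl. ε-Nets and Simplex Range Queries. *Discrete Comput. Geom.* 2, 1987.

[19] P. Jeavons, D. Cohen and M. C. Cooper. Constraints, Consistency and Closure. *Artificial Intelligence* 101, 1998.

[20] L. S. Shapley. A Value for n-Person Games. *Contributions to the Theory of Games II*, 1953.

[21] J. Bourgain. On Lipschitz Embedding of Finite Metric Spaces in Hilbert Space. *Israel J. Math.* 52, 1985.

[22] W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *JASA* 58, 1963.

[23] S. Hoory, N. Linial and A. Wigderson. Expander Graphs and Their Applications. *Bull. AMS* 43, 2006.
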